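\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\inc}{\mathrm{in}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\title{Global Convergence in Learning Deep Homogeneous Models:\\ Small Branches are Automatically Recruited}
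\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that gradient flow, without regularization or noise, drives the training loss of a class of deep ReLU networks to its global minimum in the feature-learning regime, on every finite dataset. The networks are sums of sufficiently many branches of depth at least three. When the branches are trees with balanced initial weights, the result holds for every nonnegative convex differentiable loss, and simultaneously for all initialization scales from the mean-field scale down to zero. When the middle layers are diagonal, plain Gaussian initialization suffices. The corresponding statement at depth two is known to be false. For the cross-entropy loss and small initialization we allow arbitrary branches, including dense and convolutional ReLU subnetworks. This case also covers ordinary two-layer networks with squared-ReLU or gated units. We make no convergence or boundedness assumption on the trajectory. The required width is finite but not explicit.
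\end{abstract}

\section{Introduction}
\label{sec:intro}

Many networks are built by adding up copies of one subnetwork:
\[
x\mapsto \sum_{j=1}^m \varphi(x;\theta_j).
\]
We call the copies \emph{branches} and call $m$ the \emph{width}. In a two-layer network a branch is a single neuron. If $\varphi$ is a bias-free ReLU network with $N$ layers, it is \emph{homogeneous} of degree $N$, meaning that $\varphi(x;s\theta)=s^N\varphi(x;\theta)$ for $s>0$.

\citet{du2018} asked why gradient descent balances the layers of a homogeneous model and why it converges. They explained balancing by a conservation law valid at every depth. They deduced convergence to a global minimum for matrix factorization, and proposed the law as a tool for deep nonlinear models.

For such models, global convergence is well understood when the initialization is so large that the features hardly move. At smaller scales, where features are learned, the available theorems restrict the data, add noise, or assume that the trajectory converges. There is a real obstruction. \citet{boursier2025} found three data points on which a two-layer ReLU network with small initialization stops at positive loss, no matter how wide it is. This leaves the following question.
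\begin{center}
\textbf{Can plain gradient flow train a deep ReLU network to global optimality\\ on arbitrary data while it learns features?}
\end{center}

We show that it can, for multi-branch networks with three or more layers. Initialize the weights at scale $\alpha$. The mean-field scale is $\alpha\asymp m^{-1/N}$. Theorem~\ref{thm:tree} treats branches that are ReLU trees. It says that above a fixed width, with high probability, the loss converges to its infimum for \emph{every} $\alpha$ up to any given multiple of the mean-field scale. The data and the convex loss are arbitrary. At depth two these networks are exactly those of \citet{boursier2025}, so the third layer changes the answer. Theorem~\ref{thm:general} removes the restriction to trees, for the cross-entropy loss and small $\alpha$.

Both proofs rest on two facts. First, when $N>2$, a branch of norm $s$ needs time of order $s^{2-N}$ to move. A wide network therefore keeps branches in reserve at many time scales. If the residual stays nearly constant and suboptimal for long enough, one of these branches blows up in finite time, which gradient flow does not allow. Second, the residual cannot move unless the loss decreases. This is the harder fact, because the weights may be arbitrarily large. For trees we derive it from the balancing law, with constants independent of the width. For general branches we derive it from the Ax--Schanuel theorem.

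Our results have limits. They give no explicit bound on the width, they concern the loss and not the limit of the weights, and they do not cover fully connected networks with three or more layers.

\subsection{Related Work}

Global convergence at large initialization was proved by \citet{du2019} and \citet{allenzhu2019}, among others. \citet{chizat2019} explain why that regime behaves like a linear model. At small initialization there are complete analyses for matrix factorization \citep{ye2021}, for a regularized four-layer version of it \citep{luo2025}, and for two-layer ReLU networks on special data, such as orthogonal inputs \citep{boursier2022,town2026}.

The closest results for general data are mean-field theorems. \citet{chizat2018} show that \emph{if} the infinite-width flow converges, then its limit is optimal. The extensions by \citet{wojtowytsch2020}, \citet{pham2021} and \citet{petit2026} also have convergence hypotheses. Such hypotheses can be avoided by injecting noise \citep{mei2018,tsipory2026}. We borrow from \citet{chizat2018} the idea of trapping a unit above a regular level of its correlation with the residual.

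\citet{haeffele2015} proved that sums of homogeneous subnetworks have benign regularized landscapes, but did not analyze gradient flow. The recruitment of small units on the time scale $s^{2-N}$ is studied by \citet{kumar2025} near individual saddles, and it underlies the framework of \citet{kunin2025}. \citet{lyu2020}, \citet{ji2020} and \citet{kranz2025} describe the end of training once the loss is below a threshold. Our theorems show that such thresholds are reached. We know of no earlier unconditional global convergence theorem for noiseless, unregularized training of deep ReLU networks on arbitrary data at these scales.

Several tools come from elsewhere. Writing a ReLU network as a piecewise linear function of products of weights is familiar from \citet{pilanci2020}. Lemma~\ref{lem:tree} is in the spirit of the bounds on scaled projections of \citet{stewart1989} and \citet{todd1990}. Asymptotic critical values are treated by \citet{kurdyka2000b}, and the proof of Lemma~\ref{lem:growth} adapts a curve selection argument of \citet{kurdyka2000a}.

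\subsection{Paper Organization}

Section~\ref{sec:tree} sets up the model and proves global convergence for tree branches. Section~\ref{sec:general} treats arbitrary branches. Section~\ref{sec:con} lists open problems. The appendices contain the remaining proofs.

\subsection{Notation}

We write $z[i]$ for a coordinate of $z$, $z_I$ for its restriction to an index set $I$, and $\odot$ for the entrywise product. Unmarked norms are Euclidean for vectors and spectral for matrices. We often use that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Standard facts on semialgebraic sets can be found in \citet{bochnak1998}.

\section{Global Convergence of Deep ReLU Networks}
\label{sec:tree}

We describe the general model in Section~\ref{sec:model} and state the main theorem in Section~\ref{sec:main}. Sections~\ref{sec:recruit} and~\ref{sec:freeze} establish the two facts from the introduction, and Section~\ref{sec:proof} combines them.

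\subsection{Multi-Branch Networks}
\label{sec:model}

Fix a finite dataset. Let $\Phi:\R^D\to\R^n$ list the outputs of one branch on it. Throughout, $\Phi$ is locally Lipschitz, semialgebraic, and positively homogeneous of degree $N>2$. We also require $\Phi(\R^D)=-\Phi(\R^D)$, which holds when the last layer is linear. For $\theta=(\theta_1,\dots,\theta_m)$ put
\[
F(\theta)=\sum_{j=1}^m\Phi(\theta_j),\qquad L(\theta)=\ell(F(\theta)).
\]
We consider two kinds of loss.
\begin{itemize}
\item A \emph{separable} loss is $\ell(z)=\sum_{i=1}^n\ell_i(z[i])$, where each $\ell_i:\R\to[0,\infty)$ is convex and differentiable. The square, Huber, logistic and exponential losses are examples.
\item The multiclass \emph{cross-entropy} is $\ell(z)=\sum_i\log\big(1+\sum_{a\in S_i}e^{z[a]}\big)$. The sets $S_i$ partition the coordinates. For $a\in S_i$, the number $z[a]$ is the logit of a wrong class of sample $i$ minus the logit of its true class.
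\end{itemize}
Let $\cV=\spn\Phi(\R^D)$ and $L_*=\inf_{\cV}\ell$. For $m\ge n$ the map $F$ is onto $\cV$, so $L_*=\inf L$.

A \emph{solution} of gradient flow is a locally absolutely continuous curve such that, for almost every $t$,
\begin{equation}\label{eq:gf}
\dot\theta_j\in-\partial\Phi(\theta_j)^\top r(t)\quad(j=1,\dots,m),\qquad r(t)=\nabla\ell(F(\theta(t))).
\end{equation}
Here $\partial\Phi$ is the Clarke Jacobian, and we call $r$ the \emph{residual}. Every solution of $\dot\theta\in-\partial L(\theta)$ satisfies \eqref{eq:gf} \citep[Section~2.6]{clarke1983}. Solutions need not be unique, and our results hold for all of them.

The graph of $\partial\Phi$ is closed and semialgebraic. Homogeneity gives a constant $M$ such that
\begin{equation}\label{eq:euler}
\partial\Phi(s\vartheta)=s^{N-1}\partial\Phi(\vartheta),\qquad J\vartheta=N\Phi(\vartheta),\qquad \norm J\le M\norm\vartheta^{N-1}
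\end{equation}
for $s>0$ and $J\in\partial\Phi(\vartheta)$. We also have a chain rule \citep[Theorem~5.8]{davis2020}: along any absolutely continuous curve $\vartheta(t)$, for almost every $t$, $\ddt\Phi(\vartheta)=J\dot\vartheta$ for all $J\in\partial\Phi(\vartheta)$. Writing $L(t)=L(\theta(t))$, we obtain
\begin{equation}\label{eq:energy}
\ddt L(t)=-\norm{\dot\theta}^2,\qquad \norm{\theta(t_1)-\theta(t_0)}^2\le(t_1-t_0)\big(L(t_0)-L(t_1)\big).
\end{equation}
So solutions exist for all time and never blow up. Applying \eqref{eq:energy} on $[T,2T]$ with $T\to\infty$ shows that each solution has times $t_k\to\infty$, at which \eqref{eq:gf} holds, such that
\begin{equation}\label{eq:slow}
\norm{\theta(t_k)}\,\norm{\dot\theta(t_k)}\to0.
\end{equation}

We initialize at $\theta_j(0)=\alpha\xi_j$, where $\xi_1,\dots,\xi_m$ are independent with law $\mu$. Call $\mu$ \emph{rich} if it has a finite $N$-th moment and, for every $\vartheta$, there is an $\omega$ with $\Phi(\omega)=\Phi(\vartheta)$ such that $s\omega$ is in the support of $\mu$ for all small $s>0$. Nondegenerate Gaussians are rich.

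\subsection{Tree Branches}
\label{sec:main}

Let $\phi(x)=\max\{x,0\}$. A \emph{ReLU tree} of depth $N$ has $N-1$ hidden layers, and each hidden neuron $\nu$ has exactly one outgoing edge, with weight $u_\nu\in\R$. A neuron $\lambda$ of the first layer, called a \emph{leaf}, computes $\phi(w_\lambda^\top x)$. Any later neuron applies $\phi$ to the weighted sum of its children in the previous layer. The last hidden layer has one neuron, whose outgoing edge gives the scalar output.

For $N=2$, a sum of trees is the usual two-layer network. For larger $N$, any bias-free ReLU network of depth $N$ with scalar output can be unrolled into a sum of trees by duplicating neurons. If the tree is a \emph{path}, with one neuron per layer, then the whole network is
\[
x\mapsto W^{(N)}\phi\big(W^{(N-1)}\cdots\phi(W^{(1)}x)\cdots\big)\quad\text{with $W^{(2)},\dots,W^{(N-1)}$ diagonal.}
\]

Let $\inc_\nu$ be the vector of weights entering $\nu$. Multiplying $\inc_\nu$ by $s>0$ and $u_\nu$ by $1/s$ does not change $\Phi$. Hence every $J\in\partial\Phi$ annihilates the direction $(\inc_\nu,-u_\nu)$, and \eqref{eq:gf} gives the balancing law of \citet{du2018}:
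\begin{equation}\label{eq:balance}
\ddt\big(u_\nu^2-\norm{\inc_\nu}^2\big)=0.
\end{equation}
Call a tree \emph{balanced} if $|u_\nu|=\norm{\inc_\nu}$ for all $\nu$, and \emph{dominated} if $|u_\nu|\ge\norm{\inc_\nu}$ for all $\nu$. Both properties persist along the flow.

\begin{thm}[Global convergence at all scales up to mean-field]\label{thm:tree}
Let the branch be a ReLU tree of depth $N\ge3$, let $\ell$ be separable, and let $\mu$ be rich. Assume that
\begin{enumerate}[(a)]
\item a sample from $\mu$ is almost surely dominated, or
\item the tree is a path.
\end{enumerate}
For every dataset and all $\Lambda,\epsilon,\delta>0$ there are $m_0$ and $C$ with the following property. If $m\ge m_0$, then with probability at least $1-\delta$, for all $0<\alpha\le\Lambda m^{-1/N}$ at once, every solution satisfies
\begin{equation}\label{eq:main}
L(C\alpha^{2-N})<L_*+\epsilon\qquad\text{and}\qquad\lim_{t\to\infty}L(t)=L_*.
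\end{equation}
\end{thm}

Case (b) includes i.i.d.\ Gaussian weights. Case (a) includes the following scheme for any tree: draw Gaussian leaf weights, then set $u_\nu=\pm\norm{\inc_\nu}$ layer by layer with independent random signs. The support of this law is the set of all balanced trees. The law is rich, because any tree can be balanced without changing its output: work up from the leaves, rescale each subtree against its outgoing edge, and set subtrees that contribute nothing to zero.

Suppose the inputs are pairwise non-parallel, as distinct inputs are after a constant coordinate is appended. Then the functions $w\mapsto\phi(w^\top x_i)$ have kinks on different hyperplanes and are linearly independent. Thus $\cV=\R^n$, and the square or logistic loss tends to zero for all labels.

The constants $m_0$ and $C$ do not depend on $\alpha$. At $\alpha=\Lambda m^{-1/N}$, the time $C\alpha^{2-N}$ is a constant in mean-field units. The hypothesis $N\ge3$ is necessary. For $N=2$, the square loss and dominated initialization, \citet[Section~4]{boursier2025} give an open set of datasets on which the limiting loss is positive at every width once $\Lambda$ is small.

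The finite-time part of \eqref{eq:main} carries over to positive step sizes.

\begin{cor}\label{cor:gd}
Suppose that \eqref{eq:main} holds for all solutions from a given initialization. Then for every sufficiently small $\eta>0$, gradient descent $\theta^{k+1}\in\theta^k-\eta\,\partial L(\theta^k)$ from that initialization has loss below $L_*+\epsilon$ after $\lceil C\alpha^{2-N}/\eta\rceil$ steps.
\end{cor}

\subsection{Small Branches Are Recruited}
\label{sec:recruit}

This subsection applies to every branch $\Phi$ and to both kinds of loss. We need the following elementary lemma. It and Corollary~\ref{cor:gd} are proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:loss}
Fix $B<\infty$.
\begin{enumerate}[(i)]
\item The gradient $\nabla\ell$ is bounded on $\{\ell\le B\}$.
\item Suppose $\ell(z_k)\le B$ and $\nabla\ell(z_k)\to r^*$. Then $H=\inf_z(\ell(z)-\ip{r^*}z)$ is finite. Put $\cD(z)=\ell(z)-\ip{r^*}z-H$. A sequence $z_k'$ in $\{\ell\le B\}$ satisfies $\cD(z_k')\to0$ if and only if $\nabla\ell(z_k')\to r^*$.
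\item If in (ii) we also have $\dist(z_k,V)\to0$ for a subspace $V\perp r^*$, then $\ell(z_k)\to\inf_V\ell$.
\end{enumerate}
\end{lem}

\begin{prop}[A suboptimal residual cannot stay still]\label{prop:recruit}
Let $\mu$ be rich and fix $B,\epsilon>0$. There are $\zeta>0$, $R>1$, and finitely many open sets $U_k\subset\R^D$, with $\mu(sU_k)>0$ for all $s\in(0,1]$, that have the following property. Take a solution of any width with $L(0)\le B$. Let $s>0$ be such that each set $sU_k$ contains some $\theta_j(0)$, and put $T=s^{2-N}$. Then
\begin{equation}\label{eq:alt}
L(T)<L_*+\epsilon\qquad\text{or}\qquad\max_{t\in[T,RT]}\norm{r(t)-r(T)}>\zeta.
\end{equation}
\end{prop}

\begin{proof}
Let $\cR$ be the closure of $\{\nabla\ell(z):z\in\cV,\ L_*+\epsilon\le\ell(z)\le B\}$. By Lemma~\ref{lem:loss}, $\cR$ is compact and none of its points is orthogonal to $\cV$. Fix $r^*\in\cR$ and put
\[
g(\vartheta)=-\ip{r^*}{\Phi(\vartheta)},\qquad \hat g(\vartheta)=g(\vartheta)/\norm\vartheta^N.
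\]
By sign symmetry and richness, there is a unit vector $\omega$ with $g(\omega)>0$ whose small positive multiples lie in the support of $\mu$.

\emph{Step 1: a cone that forces blow-up.} For $J\in\partial\Phi(\vartheta)$, let $G=-J^\top r^*$ and let $G_\perp$ be the component of $G$ orthogonal to $\vartheta$. The unit vectors at which $G_\perp=0$ for some $J$ form a semialgebraic set. It has finitely many components, each connected by semialgebraic paths, and $g$ is constant along these paths by the chain rule. So $g$ takes finitely many values on this set. Choose $0<\gamma<g(\omega)/2$ such that $[\gamma,2\gamma]$ contains none of them. By compactness and homogeneity, there is $\kappa>0$ such that $\norm{G_\perp}\ge\kappa\norm\vartheta^{N-1}$ whenever $\hat g(\vartheta)\in[\gamma,2\gamma]$.

Let $\zeta^*=\min\{\kappa,N\gamma\}/M$. Suppose a branch $\vartheta(t)$ follows \eqref{eq:gf} while $\norm{r(t)-r^*}\le\zeta^*$. Then $\norm{\dot\vartheta-G}\le M\zeta^*\norm\vartheta^{N-1}$. By \eqref{eq:euler},
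\[
\ddt\hat g(\vartheta)=\norm\vartheta^{-N}\ip{G_\perp}{\dot\vartheta}\ge0\qquad\text{whenever }\hat g(\vartheta)\in[\gamma,2\gamma].
\]
So a branch in the cone $\{\hat g\ge2\gamma\}$ remains there. In that cone,
\[
\ddt\norm\vartheta\ge(2N\gamma-M\zeta^*)\norm\vartheta^{N-1}\ge N\gamma\norm\vartheta^{N-1}.
\]
A branch in the cone with norm at least $a$ therefore blows up within time $a^{2-N}/(N(N-2)\gamma)$.

\emph{Step 2: small branches wait.} Let $\bar r$ bound $\norm{\nabla\ell}$ on $\{\ell\le B\}$. Choose $\rho<1/4$ so that $\hat g>2\gamma$ on the ball of radius $2\rho$ about $\omega$. Let $U$ be the open ball of radius $2a\rho$ about $2a\omega$. Since $N>2$, we can take $a>0$ so small that $M\bar r(4a)^{N-1}<2a\rho$ and that $\mu(sU)>0$ for all $s\in(0,1]$.

Whatever the residual does, a branch starting in $U$ stays within $4a\rho$ of $2a\omega$ up to time $1$. At time $1$ it lies in the cone and has norm at least $a$. By Step 1, the residual cannot stay within $\zeta^*$ of $r^*$ throughout $[1,R^*]$, where $R^*=2+a^{2-N}/(N(N-2)\gamma)$.

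\emph{Step 3: scaling and compactness.} By \eqref{eq:euler}, the curve $s^{-1}\vartheta(s^{2-N}t)$ solves the equation of a branch with residual $r(s^{2-N}t)$. So Step 2 also holds for a branch starting in $sU$ and the interval $[T,R^*T]$. Cover $\cR$ by finitely many balls with centers $r_k^*$ and radii $\zeta_k^*/2$. Take the corresponding sets $U_k$, and let $\zeta=\min_k\zeta_k^*/2$ and $R=\max_kR_k^*$. If $L(T)\ge L_*+\epsilon$, then $r(T)$ lies in one of these balls, and the second alternative in \eqref{eq:alt} follows. If $\cR$ is empty, the first alternative always holds.
\end{proof}

We will apply the proposition on the time windows
\[
W_i=\big[R^i\alpha^{2-N},\,R^{i+1}\alpha^{2-N}\big],\qquad i=0,1,\dots.
\]
Let $\Omega_I$ be the event that each set $R^{-i/(N-2)}U_k$ with $0\le i\le I$ contains some $\xi_j$. This event does not involve $\alpha$, and for fixed $I$ its probability tends to $1$ as $m\to\infty$. On $\Omega_I$, every solution with $L(0)\le B$ satisfies \eqref{eq:alt} on each of $W_0,\dots,W_I$.

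\subsection{Balancedness Keeps the Residual Still}
\label{sec:freeze}

Now let the branch be a tree with weights $\vartheta=(w,u)$. For a leaf $\lambda$, let $c_\lambda$ be the product of the numbers $|u_\nu|$ along the path from $\lambda$ to the output. Put $\beta=(c_\lambda w_\lambda)_\lambda$. Call a sign vector $\sigma$ \emph{compatible} with $u$ if $\sigma_\nu u_\nu\ge0$ for all $\nu$. Pushing the factors $|u_\nu|$ down to the leaves shows that $\Phi(\vartheta)=\Psi_\sigma(\beta)$ for every compatible $\sigma$. Here $\Psi_\sigma(\beta)$ is the output of the tree with edge weights $\sigma$ and leaf weights $\beta$.

The maps $\Psi_\sigma$ are continuous, homogeneous and piecewise linear. Fix a finite arrangement of hyperplanes through the origin such that $\Psi_\sigma(\beta)=A_{\sigma,\cC}\beta$ on each relatively open cell $\cC$, for all $\sigma$. A cell that meets the closure of another cell is contained in that closure. We say that $\vartheta$ has \emph{type} $(\sigma,\cC)$ if $\sigma$ is compatible with $u$ and $\beta\in\cC$.

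A nonzero vector of a subspace is \emph{elementary} if its support is minimal. Up to scaling there are finitely many such vectors. Every vector $v$ of the subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $v$, and the number of terms is at most the ambient dimension \citep{rockafellar1969}. Let $\cE\subset\R^n$ be the finite set of all vectors $A_{\sigma,\cC}e$, where $e$ is a unit elementary vector of $\spn\cC$. For $r^*\in\R^n$ define
\[
V(r^*)=\spn\{y\in\cE:\ip{r^*}y=0\}.
\]
Only finitely many subspaces arise in this way, and they do not depend on the width.

\begin{lem}\label{lem:tree}
For every $r^*$ there are $\zeta^*,K>0$ with the following property. Let $\norm{r-r^*}\le\zeta^*$, let $\vartheta$ have type $(\sigma,\cC)$, and let $J\in\partial\Phi(\vartheta)$. If $\Delta=(\Delta_\lambda)_\lambda$ is such that $v=(c_\lambda\Delta_\lambda)_\lambda$ lies in $\spn\cC$, then
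\[
\dist\big(A_{\sigma,\cC}v,\,V(r^*)\big)\le K\norm\Delta\,\norm{J^\top r}.
\]
\end{lem}

The constant $K$ does not depend on the path products $c_\lambda$, however large or unequal they are.

\begin{proof}
Write $A=A_{\sigma,\cC}$. We first check that
\begin{equation}\label{eq:tangent}
J(\Delta,0)=Av.
\end{equation}
For small $|t|$ we have $\beta+tv\in\cC$, so $\Phi(w+t\Delta,u)=\Phi(\vartheta)+tAv$. At a point $\vartheta'$ where $\Phi$ is differentiable, its derivative in the direction $(\Delta,0)$ is $A_{\sigma',\cC'}(c'_\lambda\Delta_\lambda)_\lambda$. Here $\sigma'$ is compatible with $u'$, and the closure of $\cC'$ contains $\beta'$. If $\vartheta'$ is close to $\vartheta$, then $\sigma'$ is compatible with $u$, and the closure of $\cC'$ contains $\beta$ and hence $\cC$. Therefore $A_{\sigma',\cC'}(\beta+tv)=\Phi(w+t\Delta,u)$ for small $|t|$, which gives $A_{\sigma',\cC'}v=Av$. Letting $\vartheta'\to\vartheta$ and taking convex hulls proves \eqref{eq:tangent}.

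Since $\cE$ is finite, there are $\zeta^*,\kappa>0$ such that $|\ip ry|\ge\kappa\norm y$ whenever $y\in\cE$, $\ip{r^*}y\ne0$ and $\norm{r-r^*}\le\zeta^*$. Decompose $v$ into elementary vectors of $\spn\cC$ as above. Each term $e$ is entrywise no larger than $v$ in absolute value. Hence $e=(c_\lambda\Delta^e_\lambda)_\lambda$ with $\norm{\Delta^e}\le\norm\Delta$. Either $Ae\in V(r^*)$, or \eqref{eq:tangent} applied to $\Delta^e$ gives
\[
\kappa\norm{Ae}\le|\ip r{Ae}|=|\ip{J^\top r}{(\Delta^e,0)}|\le\norm\Delta\,\norm{J^\top r}.
\]
Summing over the terms proves the lemma.
\end{proof}

\begin{lem}[Finitely many limiting losses]\label{lem:values}
At every width, every solution has $\lim_{t\to\infty}L(t)=\inf_{V(r^*)}\ell$ for some $r^*$.
\end{lem}

\begin{proof}
Take times as in \eqref{eq:slow} along which $r(t_k)$ converges to some $r^*$. Lemma~\ref{lem:tree} with $\Delta=w$ shows that, at these times and for large $k$,
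\[
\dist\big(F(\theta),V(r^*)\big)\le K\sum_j\norm{\theta_j}\,\norm{\dot\theta_j}\le K\norm\theta\,\norm{\dot\theta}\to0.
\]
Now apply Lemma~\ref{lem:loss}(iii).
\end{proof}

\begin{lem}[The residual moves only if the loss drops]\label{lem:freeze}
For all $\Lambda',\zeta>0$ there is $\tau>0$, independent of the width, with the following property. Suppose that $\sum_j\norm{\theta_j(0)}^N\le\Lambda'$, and that either all $\theta_j(0)$ are dominated or the tree is a path. If $t_0<t_1$ and $L(t_0)-L(t_1)\le\tau$, then $\norm{r(t)-r(t_0)}\le\zeta$ for all $t\in[t_0,t_1]$.
\end{lem}

\begin{proof}
The initial output is bounded in terms of $\Lambda'$, so all these solutions have $L\le B$ for a common $B$. Suppose the lemma fails along a sequence of solutions and intervals with loss drops $\tau_k\to0$. We suppress the index $k$ elsewhere. After passing to a subsequence, $r(t_0)\to r^*$. Take $\zeta^*$ from Lemma~\ref{lem:tree} and put $\zeta'=\min\{\zeta^*,\zeta/2\}$. Shorten each interval so that $\norm{r(t)-r^*}\le\zeta'$ on it, with equality at $t_1$. We claim that
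\begin{equation}\label{eq:claim}
\ip{r^*}{F(\theta(t_1))-F(\theta(t_0))}\to0.
\end{equation}
The loss does not increase, so \eqref{eq:claim} implies $\cD(F(\theta(t_1)))\le\cD(F(\theta(t_0)))+o(1)$. By Lemma~\ref{lem:loss}(ii), the right side tends to $0$, and then $r(t_1)\to r^*$. This contradicts the choice of $t_1$. It remains to prove \eqref{eq:claim}.

\emph{Dominated trees.} Consider one branch $\vartheta(t)$. At almost every time at which it has type $(\sigma,\cC)$, we have $\dot\beta\in\spn\cC$ and $\ddt\Phi(\vartheta)=A_{\sigma,\cC}\dot\beta$. Moreover $\dot\beta_\lambda=c_\lambda\Delta_\lambda$ almost everywhere, where $\Delta_\lambda=0$ if $c_\lambda=0$, and otherwise
\[
\Delta_\lambda=\dot w_\lambda+w_\lambda\sum_{\nu\text{ on the path of }\lambda}\frac{\dot u_\nu}{u_\nu}.
\]
By \eqref{eq:balance} the branch stays dominated, so $\norm{w_\lambda}\le|u_\nu|$ for every $\nu$ in this sum. Thus $\norm\Delta\le K_1\norm{\dot\vartheta}$, where $K_1$ depends only on the tree. Since $V(r^*)\perp r^*$, Lemma~\ref{lem:tree} gives
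\[
\Big|\ddt\ip{r^*}{\Phi(\vartheta)}\Big|\le K_2\norm{\dot\vartheta}^2 .
\]
Sum over the branches and integrate. By \eqref{eq:energy}, the left side of \eqref{eq:claim} is at most $K_2\tau_k$ in absolute value.

\emph{Paths.} Here we cut off the branches that are far from balanced. Fix $\varepsilon>0$ with $8N\varepsilon^2\le1$. Let $\chi_0$ equal $0$ on $[0,1]$, equal $1$ on $[2,\infty)$, and be linear in between. Put
\[
\chi(\vartheta)=\chi_0\Big(\frac{\min_\nu|u_\nu|}{\varepsilon\norm\vartheta}\Big),\qquad\chi(0)=0.
\]
The maps $\chi\beta$ and $\chi\Phi$ are locally Lipschitz. At points of type $(\sigma,\cC)$ we have $\chi\beta\in\spn\cC$ and $\chi\Phi=A_{\sigma,\cC}(\chi\beta)$. Where $\chi>0$, we have $\norm w\le|u_\nu|/\varepsilon$ for all $\nu$, and $|\dot\chi|\le K_3\norm{\dot\vartheta}/(\varepsilon\norm\vartheta)$. Writing $c$ for the single path product, we get $\ddt(\chi\beta)=c\Delta$ with $\norm\Delta\le K_4\norm{\dot\vartheta}/\varepsilon$ almost everywhere. As before, Lemma~\ref{lem:tree} gives
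\[
\Big|\ddt\ip{r^*}{\chi\Phi(\vartheta)}\Big|\le K_5\,\varepsilon^{-1}\norm{\dot\vartheta}^2.
\]

Now suppose $\chi<1$, so that $\min_\nu|u_\nu|\le2\varepsilon\norm\vartheta$. By \eqref{eq:balance}, the squared norms of the $N$ layers of the branch differ pairwise by at most $\norm{\vartheta(0)}^2$. Hence $\norm\vartheta^2\le N(4\varepsilon^2\norm\vartheta^2+\norm{\vartheta(0)}^2)$, which gives $\norm\vartheta^2\le2N\norm{\vartheta(0)}^2$. It follows that, at all times,
\[
\norm{(1-\chi)\Phi(\vartheta)}\le K_6\,\varepsilon\norm{\vartheta(0)}^N .
\]
None of the constants depends on $\varepsilon$, $k$ or the width. Summing over the branches bounds the left side of \eqref{eq:claim} in absolute value by $K_5\tau_k/\varepsilon+2K_6\norm{r^*}\varepsilon\Lambda'$. Let $k\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}
\label{sec:proof}

Decrease $\epsilon$ so that none of the finitely many numbers $\inf_{V(r^*)}\ell$ lies in $(L_*,L_*+\epsilon)$. By Lemma~\ref{lem:values}, the first half of \eqref{eq:main} then implies the second.

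Let $\Lambda'=\Lambda^N(1+\mathbb{E}\norm{\xi_1}^N)$. Let $B>0$ bound the loss at all points with $\sum_j\norm{\theta_j}^N\le\Lambda'$. Take $\zeta$, $R$ and the sets $U_k$ from Proposition~\ref{prop:recruit}, take $\tau$ from Lemma~\ref{lem:freeze}, and put $I=\lceil B/\tau\rceil$. None of these choices involves $m$ or $\alpha$.

For all large $m$, with probability at least $1-\delta$, the event $\Omega_I$ occurs and $\frac1m\sum_j\norm{\xi_j}^N\le1+\mathbb{E}\norm{\xi_1}^N$. Then $\sum_j\norm{\theta_j(0)}^N\le\Lambda'$ for every $\alpha\le\Lambda m^{-1/N}$. The total decrease of the loss is at most $B$, so on one of the windows $W_0,\dots,W_I$ it is at most $\tau$. On that window, Lemma~\ref{lem:freeze} rules out the second alternative in \eqref{eq:alt}. The loss is therefore below $L_*+\epsilon$ at the start of the window, and \eqref{eq:main} holds with $C=R^I$. \qed

\section{Arbitrary Branches with the Cross-Entropy Loss}
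\label{sec:general}

We now drop the tree structure and allow any branch satisfying the assumptions of Section~\ref{sec:model}. It may be a dense or convolutional bias-free ReLU network of depth at least three, with vector output. It may also be a single unit $a\,\phi(w^\top x)^2$ or $a\,\phi(w^\top x)\,v^\top x$. In the last two cases $F$ is an ordinary fully connected two-layer network with squared-ReLU or gated units, and $N=3$.

\begin{thm}[Global convergence for arbitrary branches]\label{thm:general}
Let $\ell$ be the cross-entropy and let $\mu$ be rich, for instance Gaussian. For every dataset and all $\epsilon,\delta>0$ there are $m_0$ and $C$ with the following property. If $m\ge m_0$, then with probability at least $1-\delta$ there is $\alpha_0>0$ such that every solution with $0<\alpha\le\alpha_0$ satisfies \eqref{eq:main}.
\end{thm}

The threshold $\alpha_0$ may depend on $m$ and on the draw. Corollary~\ref{cor:gd} applies here too. If a network of some width classifies the data correctly, then $L_*=0$, and the flow reaches the small-loss phase that \citet{lyu2020} and \citet{ji2020} take as their starting point.

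The proof needs a new way to find a quiet window. We still have an analogue of Lemma~\ref{lem:freeze}, but its constant depends on the width, so the argument of Section~\ref{sec:proof} would be circular. Instead we show that, as $\alpha\to0$, the loss settles on a number of plateaus that does not depend on the width. Let $\cJ(\theta)$ be the set of matrices $[J_1\cdots J_m]$ with $J_j\in\partial\Phi(\theta_j)$. The next three lemmas concern the cross-entropy and are proved in Appendix~\ref{app:B}.

\begin{lem}\label{lem:freeze2}
For all $m$, $B$ and $\zeta>0$ there is $\tau>0$ with the following property. If a solution of width $m$ has $L(0)\le B$, and if $t_0<t_1$ and $L(t_0)-L(t_1)\le\tau$, then $\norm{r(t)-r(t_0)}\le\zeta$ on $[t_0,t_1]$.
\end{lem}

\begin{lem}\label{lem:values2}
There is a finite set $\cZ\subset\R$, independent of the width, with the following property. If $J^k\in\cJ(\theta^k)$, if $\norm{\theta^k}\,\norm{(J^k)^\top\nabla\ell(F(\theta^k))}\to0$, and if $L(\theta^k)$ has a finite limit, then this limit is in $\cZ$.
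\end{lem}

\begin{lem}\label{lem:growth}
For all $m$, $B$ and $\gamma>0$ there is $K$ such that every solution of width $m$ with $L(0)\le B$ and $\norm{\theta(0)}\le1$ satisfies $\norm{\theta(t)}^2\le K+\gamma t$ for all $t$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Decrease $\epsilon$ so that $\cZ$ does not meet $(L_*,L_*+\epsilon)$. By \eqref{eq:slow} and Lemma~\ref{lem:values2}, the limiting loss lies in $\cZ$. So it suffices to prove the first half of \eqref{eq:main}.

Apply Proposition~\ref{prop:recruit} with $B=\ell(0)+1$. Put $I=2|\cZ|$ and $C=R^{I+1}$. Choose $m_0$ so that $\Omega_I$ has probability at least $1-\delta$ for $m\ge m_0$. Fix such an $m$ and a draw in $\Omega_I$.

Suppose there are solutions with scales $\alpha_k\to0$ and $L(CT_k)\ge L_*+\epsilon$, where $T_k=\alpha_k^{2-N}$. For large $k$ they have $L(0)\le B$ and $\norm{\theta(0)}\le1$. Lemma~\ref{lem:growth} gives $\norm{\theta(t)}^2=o(T_k)$ uniformly for $t\le CT_k$. By \eqref{eq:energy}, each of the windows $W_0,W_2,\dots,W_I$ contains a time at which \eqref{eq:gf} holds and $\norm{\dot\theta}^2\le B/((R-1)T_k)$. At these times $\norm\theta\,\norm{\dot\theta}\to0$.

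By Lemma~\ref{lem:values2}, along a subsequence the losses at these $|\cZ|+1$ times converge to elements of $\cZ$. The limits are non-increasing, so two consecutive ones coincide. The loss drop on the window between them therefore tends to $0$. For large $k$, Lemma~\ref{lem:freeze2} shows that the residual moves by at most $\zeta$ on that window. Both alternatives in \eqref{eq:alt} then fail, which is a contradiction.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:con}

Multi-branch homogeneous networks of degree greater than two keep small branches in reserve. We showed that this suffices for global convergence on arbitrary data, provided that the residual cannot move without a decrease of the loss. For trees, that property follows from the balancing law. Three questions remain.

\paragraph{Explicit widths.}
Our choice of $m_0$ uses compactness and small-ball probabilities at many scales, so it may be very large. It would be useful to identify data for which a polynomial width suffices.

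\paragraph{General branches beyond cross-entropy.}
Does Theorem~\ref{thm:general} hold for the square loss, or at the mean-field scale? Our proof uses the transcendence of the exponential function, and Lemma~\ref{lem:freeze2} is not uniform in the width.

\paragraph{Fully connected networks.}
In a dense ReLU network, a small neuron connected to large ones behaves like a unit of degree two. It need not wait to be recruited, so a positive result there would require another mechanism.

\appendix
\section*{\Large Appendix}

\section{Proofs for Section~\ref{sec:tree}}
\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
For the cross-entropy, $\nabla\ell(z)$ lists the softmax probabilities of the wrong classes, which gives (i). The limit $r^*$ determines a probability vector for each sample, and $H$ is the sum of their entropies. Then $\cD(z)$ is the sum of the Kullback--Leibler divergences of these vectors relative to the softmax vectors of $z$. This gives (ii).

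For a separable loss we may argue one coordinate at a time, so let $n=1$. Every sequence in $\{\ell\le B\}$ has a subsequence of one of two kinds. It converges to a finite point $z$, or it tends to $\pm\infty$. In the second case, convexity and $0\le\ell\le B$ force $\ell'\to0$ and $\ell\to\inf\ell$ along it. This proves (i). It also shows that $H$ is finite: either $r^*=\ell'(z)$ for some $z$, or $r^*=0$.

Along a subsequence of the first kind, both conditions in (ii) say that $z$ minimizes $\ell(z)-r^*z$. Along one of the second kind, both hold if $r^*=0$ and both fail if $r^*\ne0$. This proves (ii).

In (iii) we have $\ip{r^*}{z_k}\to0$, so (ii) gives $\ell(z_k)\to H\le\inf_V\ell$. Conversely, (i) applied with $B+1$ shows that projecting $z_k$ onto $V$ changes its loss by $o(1)$. Hence $H\ge\inf_V\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Let $T=C\alpha^{2-N}$. By \eqref{eq:energy}, all solutions from the given point stay in a fixed ball up to time $T+1$. Suppose the claim fails for step sizes tending to $0$. Interpolate the iterates linearly, and stop them when they leave a larger ball. These curves are uniformly Lipschitz, so a subsequence converges uniformly on $[0,T+1]$.

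The right side of \eqref{eq:gf} is upper semicontinuous with compact convex values. Hence the limit solves \eqref{eq:gf} as long as it is inside the larger ball \citep[Section~1.4]{aubin1984}. It therefore never reaches the boundary of that ball, and its loss at time $T$ is below $L_*+\epsilon$. By continuity of $L$, the same holds for the iterates in question, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}
\label{app:B}

We use three published results.
\begin{itemize}
\item A Hausdorff limit of nonempty compact members of a bounded semialgebraic family is semialgebraic \citep{brocker1992,dries2005}.
\item The real field with the exponential function is o-minimal and has analytic cell decomposition \citep{wilkie1996,dries1994}. In particular it has definable choice, and every infinite definable set contains a nonconstant analytic arc.
\item \citep{ax1971} Let $x_1,\dots,x_d$, with $d\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb{Q}$ modulo constants. Then $x_1,\dots,x_d,e^{x_1},\dots,e^{x_d}$ generate a field of transcendence degree at least $d+1$ over $\mathbb{C}$.
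\end{itemize}

\subsection{Finiteness of Critical Residuals}

\begin{lem}\label{lem:log}
For every semialgebraic family of maps $y_b:[0,1]\to\R^k$ there is $K$ with the following property. Each $y_b$ is $C^1$ on some open interval on which $|y_b'[i]|\le K|y_b[i]|$ for all $i$.
\end{lem}

\begin{proof}
By cell decomposition there is an integer $P$, independent of $b$ and $K$, such that fewer than $P$ points cut $[0,1]$ into intervals of the following kind. On each of them $y_b$ is $C^1$, and all the functions $y_b[i]$ and $|y_b'[i]|-K|y_b[i]|$ have constant sign. One of these intervals has length at least $1/P$.

Suppose the lemma fails for every $K>0$. Then for each $K$, some coordinate $y$ of some member is $C^1$ and satisfies $|y'|>K|y|>0$ on a closed interval of length $1/(2P)$. Let $\psi(K)$ be the infimum of $\max|y|/\min|y|$ over all such coordinates and intervals. The function $\psi$ is finite and semialgebraic, so it grows at most polynomially. But integrating $y'/y$ gives $\psi(K)\ge e^{K/(2P)}$, a contradiction.
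\end{proof}

Fix the width $m$ and a sequence of \emph{centers} $p^k\in\R^{mD}$. Call $r^*$ \emph{critical} for these centers if there are $\theta^k$ and $J^k\in\cJ(\theta^k)$ such that $L(\theta^k)$ is bounded and
\[
r^k:=\nabla\ell(F(\theta^k))\to r^*,\qquad\norm{(\theta^k-p^k)\odot(J^k)^\top r^k}_1\to0.
\]

\begin{lem}\label{lem:finite}
For any sequence of centers, only finitely many vectors are critical.
\end{lem}

\begin{proof}
Suppose instead that $r^*_1,r^*_2,\dots$ are distinct and critical. We may assume that they have a common nonempty support $I$. For $a\in S_i$ we have $F(\theta^k)[a]=\log(r^k[a]/\pi_i^k)$, where $\pi_i^k$ is the probability of the true class of sample $i$. Bounded loss keeps $\pi_i^k$ away from $0$. So along the sequence belonging to $r_j^*$,
\[
F(\theta^k)_I\to z_j\in\R^I,\qquad r^k[a]\,F(\theta^k)[a]\to0\quad(a\notin I).
\]
Let $\ell_I$ be the loss with the exponentials outside $I$ deleted. Then $(r_j^*)_I=\nabla\ell_I(z_j)$, so the $z_j$ are distinct. The Hessian of $\ell_I$ is positive definite.

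\emph{Step 1: a semialgebraic limit set.} Let $\Gamma(p,\varepsilon)$ be the set of pairs $(F(\theta)_I,q_I)$, where $q\in[0,1]^n$ and, for some $J\in\cJ(\theta)$,
\begin{equation}\label{eq:defect}
\norm{(\theta-p)\odot J^\top q}_1+\sum_{a\notin I}\big|q[a]\,F(\theta)[a]\big|\le\varepsilon.
\end{equation}
Here $q$ is a free variable, so the family is semialgebraic. Choose $\varepsilon_k\to0$ so slowly that each of our countably many sequences eventually satisfies \eqref{eq:defect} with $(p,\varepsilon,q)=(p^k,\varepsilon_k,r^k)$.

Map $\R^I\times\R^I$ onto an open ball by a semialgebraic homeomorphism. Pass to a subsequence along which the closures of the images of $\Gamma(p^k,\varepsilon_k)$ converge in the Hausdorff metric, and let $\Gamma$ be the preimage of the limit. Then $\Gamma$ is semialgebraic and contains all the points $(z_j,\nabla\ell_I(z_j))$. The distance to $\Gamma(p^k,\varepsilon_k)$ tends to $0$ uniformly on compact subsets of $\Gamma$.

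\emph{Step 2: every semialgebraic $C^1$ curve $(z(s),v(s))$ in $\Gamma$ satisfies $\ip v{z'}=0$.} Otherwise, after restricting the curve, we may assume that $|\ip v{z'}|\ge\kappa>0$ on $[0,1]$. Whenever all points of the curve are at distance less than $\varepsilon'$ from $\Gamma(p,\varepsilon)$, choose $\theta(s),q(s),J(s)$ satisfying \eqref{eq:defect} such that $(F(\theta(s))_I,q(s)_I)$ is within $\varepsilon'$ of $(z(s),v(s))$. This choice can be made semialgebraic in $(p,\varepsilon,\varepsilon',s)$.

Write $f(s)=F(\theta(s))$, and apply Lemma~\ref{lem:log} to the family $(\theta-p,\ f_{I^c},\ f_I-z)$. On the interval it provides, the chain rule gives $f'=J\theta'$ almost everywhere. At such a point, \eqref{eq:defect} yields
\[
|\ip{q_I}{f_I'}|=\Big|\ip{J^\top q}{\theta'}-\sum_{a\notin I}q[a]f'[a]\Big|\le K\varepsilon,\qquad\norm{f_I'-z'}\le K\varepsilon'.
\]
Hence $\kappa\le K\varepsilon+K\sqrt n\,\varepsilon'+\varepsilon'\max\norm{z'}$. By Step 1 we can make $\varepsilon$ and $\varepsilon'$ arbitrarily small, which is a contradiction.

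\emph{Step 3: transcendence.} The set $\{z:(z,\nabla\ell_I(z))\in\Gamma\}$ is infinite and definable with the exponential function. So it contains a nonconstant analytic arc $z(s)$. The coordinates of this arc, taken modulo constants, generate a free abelian group of rank $d\ge1$. Choosing a basis, we write $z(s)=z_0+Ex(s)$. Here $E$ is an integer matrix of full column rank $d$, and the coordinates of $x(s)$ are linearly independent over $\mathbb{Q}$ modulo constants. Put
\[
\Gamma'=\{(x,E^\top v):(z_0+Ex,v)\in\Gamma\}\subset\R^d\times\R^d,
\]
with coordinates $(x,y)$. Semialgebraic curves in $\Gamma'$ lift to piecewise $C^1$ semialgebraic curves in $\Gamma$. By Step 2, the form $\sum_iy[i]\,\mathrm{d}x[i]$ vanishes on each smooth semialgebraic stratum of $\Gamma'$. So does its exterior derivative, which is the standard symplectic form. Therefore $\dim\Gamma'\le d$.

The map $x\mapsto E^\top\nabla\ell_I(z_0+Ex)$ is the gradient of a strictly convex function, so it is injective. Since $E$ has integer entries, this map equals $Q(e^{x[1]},\dots,e^{x[d]})$ for a rational map $Q$, and $Q$ is injective on $(0,\infty)^d$. Thus
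\[
\{(x,X):X\in(0,\infty)^d,\ (x,Q(X))\in\Gamma'\}
\]
is a semialgebraic set of dimension at most $d$, and its Zariski closure has the same dimension. It contains the arc $(x(s),e^{x(s)})$, where the exponential is taken entrywise. The coordinates of this arc therefore have transcendence degree at most $d$, contrary to Ax's theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:freeze2}}

Suppose the lemma fails along solutions and intervals with loss drops $\tau_k\to0$. For each $k$, some coordinate $h(t)$ of the residual sweeps out an interval $Y_0$ of length $\zeta/\sqrt n$. Passing to a subsequence, we may assume it is always the same coordinate.

Fix $k$, and choose a compact subinterval $T_0$ of the time interval with $h(T_0)=Y_0$. Given compact intervals with $h(T_j)=Y_j$, split $Y_j$ into two closed halves. The preimage of one half, call it $Y_j'$, has measure at least $|T_j|/2$ in $T_j$. By \eqref{eq:energy}, there is a time $t_j\in T_j$ at which \eqref{eq:gf} holds and
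\[
h(t_j)\in Y_j',\qquad\norm{\dot\theta(t_j)}^2\le2\tau_k/|T_j|.
\]
Let $Y_{j+1}$ be the closed quarter of $Y_j$ farthest from $Y_j'$. By continuity of $h$, there is a compact interval $T_{j+1}\subset T_j$ with $h(T_{j+1})=Y_{j+1}$. Continue in this way for all $j$.

Take $t^*\in\bigcap_jT_j$ and use $p^k=\theta(t^*)$ as the center. By \eqref{eq:energy}, $\norm{\theta(t_j)-p^k}^2\le|T_j|\tau_k$. So for all $j$ and all $i>j$,
\[
\norm{(\theta(t_j)-p^k)\odot\dot\theta(t_j)}_1\le\sqrt2\,\tau_k,\qquad|h(t_i)-h(t_j)|\ge4^{-j-1}\zeta/\sqrt n.
\]
Pass to a diagonal subsequence in $k$ along which $r(t_j)$ converges for every $j$. The limits are distinct, and all of them are critical for the centers $p^k$. This contradicts Lemma~\ref{lem:finite}. \qed

\subsection{Proof of Lemma~\ref{lem:values2}}

Consider the vectors that are critical at width $n+1$ for the centers $p^k=0$. There are finitely many by Lemma~\ref{lem:finite}. Since $L=-\sum_i\log\pi_i$, each of them determines the limit of the loss along its sequences. Let $\cZ$ be the set of these limits.

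Now take any width, a point $\theta$, a matrix $J\in\cJ(\theta)$, and $r=\nabla\ell(F(\theta))$. By Carath\'eodory's theorem for cones, the vector
\[
\big(F(\theta),\norm{\theta\odot J^\top r}_1\big)=\sum_j\big(\Phi(\theta_j),\norm{\theta_j\odot J_j^\top r}_1\big)\in\R^{n+1}
\]
is a nonnegative combination of at most $n+1$ of the summands. By \eqref{eq:euler}, each summand is homogeneous of degree $N$, so the coefficients can be absorbed by rescaling those branches. After padding with zero branches, we obtain a point of width $n+1$ with the same output, the same residual, and the same value of $\norm{\theta\odot J^\top r}_1$. This value is at most $\norm\theta\,\norm{J^\top r}$. Apply this reduction to each $\theta^k$, and pass to a subsequence along which the residuals converge. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

Let $\varepsilon=\gamma e^{-2B}/2$, and write $G=J^\top\nabla\ell(F(\theta))$ for $J\in\cJ(\theta)$. We claim that there is $\rho_0\ge1$ such that
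\[
\norm\theta\ge\rho_0,\quad L(\theta)\le B,\quad\norm\theta\,\norm G\le1\qquad\Longrightarrow\qquad|\ip\theta G|\le\varepsilon.
\]
If not, definable choice gives a curve of counterexamples $\theta(\rho)=\rho\,\omega(\rho)$, $G(\rho)$, with $\norm\omega=1$, that is $C^1$ for large $\rho$. The chain rule gives, for almost every large $\rho$,
\[
\rho\,\frac{\mathrm{d}}{\mathrm{d}\rho}L(\theta(\rho))=\ip G\theta+\ip{\rho G}{\rho\,\omega'}.
\]
For any bounded definable function $y$, the quantity $\rho\,y'(\rho)$ has a limit in $[-\infty,\infty]$, and boundedness forces this limit to be $0$. Apply this to $L(\theta(\rho))$ and to the coordinates of $\omega$. Since $\norm{\rho G}\le1$, we get $\ip G\theta\to0$ along the curve, a contradiction. This proves the claim.

Along a solution, put $y(t)=\max\{\norm{\theta(t)}^2,\rho_0^2\}$. If $\norm\theta\,\norm{\dot\theta}>1$, then $|\ip\theta{\dot\theta}|\le\norm\theta^2\norm{\dot\theta}^2$. Together with the claim, this gives $\dot y\le2\varepsilon+2\norm{\dot\theta}^2y$ almost everywhere. Since $\int_0^\infty\norm{\dot\theta}^2\,\mathrm{d}t\le B$, Gr\"onwall's inequality yields
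\[
y(t)\le e^{2B}(\rho_0^2+2\varepsilon t)=e^{2B}\rho_0^2+\gamma t.
\]
This proves the lemma with $K=e^{2B}\rho_0^2$. \qed

\end{document}
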